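\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the First Linear-Programming Bound for Mixed Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coordinates of a mixed code take values in alphabets of possibly different sizes. Yehezkeally, Al~Kim, Puchinger and Wachter-Zeh extended the first linear-programming bound to such codes when the alphabet sizes are bounded. We give a short, self-contained proof of their theorem. It combines Delsarte's double count with a single product test function, and requires no analysis of Hamming spheres. It also gives more. As long as the mean alphabet size~$q$ is bounded, a mixed code of relative distance $\delta\le 1-1/q$ obeys the usual asymptotic $q$-ary bound at~$\delta$ itself, whereas the earlier theorem evaluates that bound at a reduced distance.
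\end{abstract}

\section{Introduction}\label{sec:intro}

For codes over a single alphabet, a basic limit on the rate is the first linear-programming (LP) bound. It was obtained from Delsarte's inequalities~\cite{Del} by McEliece, Rodemich, Rumsey and Welch~\cite{MRRW}; see~\cite{Lev} for the $q$-ary case.

\emph{Mixed} codes allow the alphabet to change from one coordinate to the next. They have been studied in connection with MDS and perfect codes~\cite{Sid,Etz}, and through numerical bounds at small lengths~\cite{Lit}. The first LP bound was extended to them, for bounded alphabet sizes, in~\cite[Th.~18]{YAPW}. The proof there has two halves. One turns an eigenvalue of a subset of the space into a bound on code size, by the Fourier-analytic method of~\cite{NS}. The other estimates this eigenvalue for a ball. It spreads a test function over about $\sqrt n$ consecutive spheres, and relies on identities for their sizes and a monotonicity theorem for the ratios of those sizes. We know of no other proof for mixed codes.

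With a single alphabet, several proofs are available. Those of~\cite{FT,BN,NS,Sam21} estimate the top eigenvalue of a ball, or of an equivalent tridiagonal matrix. Linial and Loyfer~\cite{LL} instead count walks between levels of the binary cube. These calculations use the fact that all words of a given weight look alike, which fails in a mixed space. Alrabiah and Guruswami~\cite{AG} send the code through a classical--quantum channel, and appeal to data processing for the pretty good measurement and to a strong converse. Their work and that of OpenAI~\cite{OAI} also improve the binary bound; see~\cite{Barg}. Our test function needs no symmetry between coordinates, and our proof uses no spheres, tridiagonal matrices, walks or measurements.

Section~\ref{sec:contr} lists our results and the ideas we borrow, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:balls} bounds the size of a ball. Section~\ref{sec:lp} derives the LP bound from two statements, which are proved in the appendix. Section~\ref{sec:conc} compares the resulting bounds.

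\section{Main contribution}\label{sec:contr}

\begin{enumerate}[label=(\roman*)]
\item We prove \cite[Th.~18]{YAPW} in full (Corollary~\ref{cor:source}). The eigenvalue of a ball is estimated with the square root of a product distribution. Its Rayleigh quotient is computed one coordinate at a time, Jensen's inequality replaces the alphabet sizes by their mean, and Chebyshev's inequality confines it to the ball. The only Fourier analysis in the proof is the sum of a geometric progression.

\item We use a sum of coordinate averages in place of the adjacency matrix. Under the same asymptotic assumptions, this replaces the reduced distance $\check\delta$ of~\cite{YAPW} by the true relative distance. It comes with an explicit inequality that holds at every length and for all alphabet sizes (Theorem~\ref{th:lp}).
\end{enumerate}

The two-part outline is that of~\cite{FT,NS,YAPW}. The double count behind Theorem~\ref{th:subset} is the standard construction of a dual solution to Delsarte's program, as laid out in~\cite[Sec.~3]{LL}. The test function is also known. In the binary case it is the pure state used in~\cite{AG}, whose typical subspace is discussed in~\cite[Sec.~7]{Barg}. The same one-coordinate calculation underlies the logarithmic Sobolev inequalities of~\cite{Sam08,PS}, which bound the eigenvalue from the other side. What we add is the combination: with the right operator and a parameter common to all coordinates, this function removes the work that unequal alphabets caused.

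\section{Preliminaries}\label{sec:prelim}

Fix integers $2\le q_1\le\dots\le q_n$ and let $\cQ\deq\prod_{i=1}^n\Z/q_i\Z$. The weight $\wt(x)$ of $x\in\cQ$ is its number of nonzero coordinates. For real $r\ge0$, put $B_r\deq\{x\in\cQ:\wt(x)\le r\}$. A nonempty set $C\subseteq\cQ$ is a code of \emph{minimum distance} $d\in\{1,\dots,n\}$ if $\wt(x-y)\ge d$ for all distinct $x,y\in C$. Throughout,
\[
q\deq\frac1n\sum_{i=1}^n q_i,\qquad
\theta\deq1-\frac1q,\qquad
\eps\deq n^{-1/4}.
\]
The mean $q$, written $\hat q_{\mathtt a}$ in~\cite{YAPW}, need not be an integer. Asymptotic statements assume only that $q\le q_0$ for a constant~$q_0$. This includes the regime of~\cite{YAPW}, where the $q_i$ come from a fixed finite set in fixed proportions.

For $0\le x\le1$, define
\begin{align*}
H_q(x)&\deq x\log_q\frac{q-1}{x}+(1-x)\log_q\frac1{1-x},\\
\gamma(x)&\deq\frac{q-1-(q-2)x-2\sqrt{(q-1)x(1-x)}}{q}\\
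&=\Bigl(\sqrt{\theta(1-x)}-\sqrt{(1-\theta)x}\Bigr)^2,
\end{align*}
with $H_q$ extended to the endpoints by continuity. If $\theta=\sin^2\alpha$ and $x=\sin^2\phi$ with $\alpha,\phi\in[0,\pi/2]$, then $\gamma(x)=\sin^2(\alpha-\phi)$. Hence $\gamma$ takes values in $[0,1]$, and it restricts to a decreasing bijection of $[0,\theta]$ that satisfies $\gamma(\gamma(x))=x$.

For real functions on $\cQ$ we write $\ip fg\deq\sum_z f(z)g(z)$ and $\|f\|^2\deq\ip ff$. Let $E_i$ be the operator that averages a function over the $i$th coordinate, keeping the others fixed, and put
\[
T\deq E_1+\dots+E_n.
\]
Each $E_i$ is an orthogonal projection with nonnegative matrix entries. So $T$ is symmetric, has nonnegative entries, and has operator norm at most~$n$.

\section{Size of Balls}\label{sec:balls}

For $x\ge0$ let $V(x)\deq\log(q)\,H_q(\min\{x,\theta\})$. The following estimate is essentially the upper bound of~\cite[Cor.~6]{YAPW}. The textbook argument proves it directly.

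\begin{lemma}\label{lem:ball}
For every $x>0$ we have $\log|B_{xn}|\le nV(x)$.
\end{lemma}
\begin{IEEEproof}
For $0<b\le1$, the AM--GM inequality gives
\begin{align*}
b^{xn}|B_{xn}|\le\sum_{z\in\cQ}b^{\wt(z)}
&=\prod_{i=1}^n\bigl(1+(q_i-1)b\bigr)\\
&\le\bigl(1+(q-1)b\bigr)^n.
\end{align*}
Take $b=\frac{x}{(q-1)(1-x)}$ if $x\le\theta$, and $b=1$ otherwise.
\end{IEEEproof}

\section{First linear-programming bound}\label{sec:lp}

\begin{definition}
For nonempty $B\subseteq\cQ$, let
\[
\lambda_B\deq\max\{\ip{Tg}{g}:\|g\|=1,\ \supp(g)\subseteq B\}.
\]
This is the largest eigenvalue of the principal submatrix of $T$ indexed by~$B$.
\end{definition}

The next two statements are proved in Appendices~\ref{app:subset} and~\ref{app:ball}, respectively.

\begin{theorem}\label{th:subset}
If $C\subseteq\cQ$ has minimum distance $d$ and $\lambda_B\ge n-d+1$, then $|C|\le d|B|$.
\end{theorem}

\begin{theorem}\label{th:ball}
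If $0\le p\le\theta$ and $B=B_{(p+\eps)n}$, then $\lambda_B\ge(1-\gamma(p)-\eps)n$.
\end{theorem}

Together they yield the bound.

\begin{theorem}\label{th:lp}
Let $C\subseteq\cQ$ have minimum distance $d$, let $0\le\delta\le\min\{d/n,\theta\}$, and put $\delta'\deq\max\{\delta-2\eps,0\}$. Then
\begin{equation}\label{eq:finite}
\log|C|\le nV\bigl(\gamma(\delta')+\eps\bigr)+\log n.
\end{equation}
Consequently, if $q\le q_0$, then
\begin{equation}\label{eq:asym}
\log|C|\le n\log(q)H_q(\gamma(\delta))+o(n),
\end{equation}
where the error term depends only on $n$ and~$q_0$.
\end{theorem}
\begin{IEEEproof}
Set $p\deq\gamma(\delta')$ and $B\deq B_{(p+\eps)n}$. If $\delta'=0$, then $p=\theta$, and \eqref{eq:finite} follows from $|\cQ|\le q^n$. Otherwise $\gamma(p)=\delta-2\eps$, so Theorem~\ref{th:ball} gives
\[
\lambda_B\ge n-\delta n+\eps n\ge n-d+1.
\]
Theorem~\ref{th:subset} and Lemma~\ref{lem:ball} now give \eqref{eq:finite}.

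As a function of $(q,\delta,\eps)$, the quantity $V(\gamma(\delta')+\eps)$ is continuous on the compact set $2\le q\le q_0$, $0\le\delta\le1-1/q$, $0\le\eps\le1$. It therefore tends uniformly to $V(\gamma(\delta))$ as $\eps\to0$, which proves \eqref{eq:asym}.
\end{IEEEproof}

\begin{corollary}[{\cite[Th.~18]{YAPW}}]\label{cor:source}
Suppose that $q\le q_0$ and that $C\subseteq\cQ$ has minimum distance $d$. Put $\check\delta\deq\frac1{qn}\sum_{i=1}^d q_i$ and
\[
\rho\deq\frac nq\Bigl(q-1-(q-2)\check\delta-2\sqrt{(q-1)\check\delta(1-\check\delta)}\Bigr).
\]
Then $\log|C|\le n\log(q)H_q(\rho/n)+o(n)$.
\end{corollary}
\begin{IEEEproof}
The $d$ smallest alphabet sizes have mean at most $q$, so $\check\delta\le d/n$. Also $\rho/n=\gamma(\check\delta)\in[0,1]$. If $\check\delta\le\theta$, apply \eqref{eq:asym} with $\delta=\check\delta$. If $\check\delta>\theta$, apply it with $\delta=\theta$. This gives $\log|C|\le o(n)$, which suffices because $H_q(\rho/n)\ge0$.
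\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Suppose that at least two alphabet sizes occur, in fixed positive proportions, and that $d/n\to\delta\in(0,\theta)$. Then $\check\delta$ tends to a limit smaller than $\delta$, so the exponent in \eqref{eq:asym} is strictly smaller than that of Corollary~\ref{cor:source}. For example, take the sizes $2,3,5,7$ in equal proportions and $\delta=1/2$, so that $\check\delta\to5/17$. The asymptotic bound on the rate $\log|C|/\log|\cQ|$ is about $0.593$ by Corollary~\ref{cor:source}, about $0.335$ by the Singleton-type bound of~\cite{Sid}, and about $0.268$ by Theorem~\ref{th:lp}.

We leave open whether the improvements of~\cite{AG,OAI} have versions for mixed codes that likewise depend only on the mean alphabet size.

\appendices

\section{Code size from a subset eigenvalue}\label{app:subset}

For $x,z\in\cQ$ and a real function $g$ on $\cQ$, let
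\begin{align*}
\chi_z(x)&\deq\exp\Bigl(2\pi\sqrt{-1}\sum_{i=1}^n\frac{z_ix_i}{q_i}\Bigr),\\
\widehat g(x)&\deq\sum_{z\in\cQ}g(z)\chi_z(x).
\end{align*}
Averaging $\chi_z(x)$ over $z_i$ leaves it unchanged if $x_i=0$, and gives $0$ otherwise. Since each $E_i$ is symmetric, it follows that
\begin{equation}\label{eq:mult}
\widehat{Tg}(x)=(n-\wt(x))\,\widehat g(x).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:subset}]
Let $g$ attain the maximum that defines $\lambda_B$. Replacing $g$ by $|g|$ cannot decrease $\ip{Tg}g$, so we may assume $g\ge0$. On $B$ we have $Tg=\lambda_Bg$, and outside $B$ we have $Tg\ge0=g$. Hence the function $h\deq Tg-(n-d)g$ satisfies $h\ge g\ge0$ everywhere. We evaluate
\[
S\deq\sum_{x,y\in C}\widehat h(x-y)\,\overline{\widehat g(x-y)}
\]
in two ways. By \eqref{eq:mult}, the summand equals
\[
\bigl(d-\wt(x-y)\bigr)\,|\widehat g(x-y)|^2,
\]
which is at most $0$ when $x\ne y$. So, by Cauchy--Schwarz,
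\[
S\le|C|\,d\,\Bigl(\sum_{z\in B}g(z)\Bigr)^2\le|C|\,d\,|B|.
\]
On the other hand, expanding $\widehat h$ and $\widehat g$ gives
\[
S=\sum_{z,w\in\cQ}h(z)g(w)\Bigl|\sum_{x\in C}\chi_{z-w}(x)\Bigr|^2 .
\]
Every term is nonnegative, and the terms with $z=w$ add up to $|C|^2\ip hg\ge|C|^2$. Thus $|C|^2\le|C|\,d\,|B|$.
\end{IEEEproof}

\section{Eigenvalues of Hamming balls}\label{app:ball}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ball}]
Put $u\deq p/\theta\in[0,1]$ and $t\deq1-u$. Let $Z\in\cQ$ have independent coordinates, where $Z_i$ is set to $0$ with probability $t$ and is otherwise uniform on $\Z/q_i\Z$. Our test function is the unit vector
\[
f(z)\deq\sqrt{\Pr[Z=z]}=\prod_{i=1}^n f_i(z_i),
\]
where $f_i(0)=\sqrt{t+u/q_i}$ and $f_i(c)=\sqrt{u/q_i}$ for $c\ne0$.

Every factor $f_i$ is itself a unit vector, so
\[
\ip{E_if}{f}=\frac1{q_i}\Bigl(\sum_{c\in\Z/q_i\Z}f_i(c)\Bigr)^2=\psi(q_i),
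\]
where, for real $s\ge1$,
\begin{align*}
\psi(s)&\deq\biggl(\frac{\sqrt{u+ts}+(s-1)\sqrt u}{s}\biggr)^2\\
&=\biggl(\sqrt u+\frac{t}{\sqrt{u+ts}+\sqrt u}\biggr)^2 .
\end{align*}
The second form shows that $\psi$ is convex: the reciprocal of a positive concave function is convex, and so is the square of a nonnegative convex function. Since $(q-1)u=qp$ and $u+tq=q(1-p)$, the first form gives
\[
\psi(q)=\frac1q\Bigl(\sqrt{1-p}+\sqrt{(q-1)p}\Bigr)^2=1-\gamma(p).
\]
By Jensen's inequality,
\begin{equation}\label{eq:rayleigh}
\ip{Tf}f=\sum_{i=1}^n\psi(q_i)\ge(1-\gamma(p))n.
\end{equation}

It remains to restrict $f$ to $B$. Let $g$ equal $f$ on $B$ and $0$ elsewhere. The weight of $Z$ is a sum of $n$ independent indicators. Its variance is at most $n/4$, and its mean is $u\sum_i(1-1/q_i)\le u\theta n=pn$, by concavity of $1-1/s$. Chebyshev's inequality therefore gives
\[
\|f-g\|^2=\Pr[\wt(Z)>(p+\eps)n]\le\frac{1}{4\eps^2n}=\frac{\eps^2}4 .
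\]
As $\|g\|\le1$, $\lambda_B\ge0$ and $T$ has norm at most $n$, we obtain
\begin{align*}
\lambda_B\ge\ip{Tg}g&=\ip{Tf}f-\ip{T(f-g)}{f+g}\\
&\ge\ip{Tf}f-\eps n.
\end{align*}
Combining this with \eqref{eq:rayleigh} completes the proof.
\end{IEEEproof}

\end{document}
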